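# Mechanism Design with Partially Central Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study facility location on a line segment where $n$ agents with public locations privately like or dislike the facility and may exchange houses once it is built. Zhang (2016) showed that optimal social welfare is truthfully attainable if the planner performs all the exchanges, and gave a 2-approximation if it performs none. We ask how many exchanges must be central. Our planner gives final assignments to at most $k$ agents, and the others trade by top trading cycles. Truthfulness is ex post: no agent gains by lying when the others tell the truth. For deterministic mechanisms and $0\le k\le n-11$, the best approximation ratio is $1+\Theta(1-k/n)$. For mechanisms that are truthful in expectation, $n\ge10$ and $1\le k\le n/2$, it is $1+\Theta(1/k)$. Thus a randomized planner obtains a $(1+\varepsilon)$-approximation by handling $O(1/\varepsilon)$ agents, whatever the population. Exact optimality requires handling at least $n-4$ agents, even in expectation.

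## 1 Introduction

A mechanism without payments can reward honesty only through the outcome that it selects. This is harder when the agents can rearrange that outcome afterwards. Zhang [2016] introduced this problem for facility location games and proposed two models. Under *central exchanges*, the planner locates the facility and reassigns all the houses, and the optimal mechanism is truthful. Under *individual exchanges*, the planner only locates the facility, and the agents trade by the top trading cycle (TTC) algorithm [Shapley and Scarf, 1974]. There the optimal location can be manipulated, and Zhang gives a universally truthful 2-approximation.

A planner who cannot reassign a whole town may still be able to settle a few trades. This paper determines how much welfare such limited power can secure.

**An example.** Zhang uses the following instance on a segment of length 8.

| Agent | 1 | 2 | 3 | 4 | 5 |
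|---|---|---|---|---|---|
| Location | 0 | 1 | 5 | 6.5 | 8 |
| Preference | like | like | dislike | dislike | dislike |

The optimal location is 0, which leaves agent 4 at distance 6.5. If she declares that she likes the facility, the optimal location becomes 8. She then trades with agent 2 and reaches distance 7.

According to the *declared* preferences, however, agent 2 should trade with agent 3. If the planner carries out this one trade, agent 4 finds no partner and remains at distance 1.5.

**Many possible liars.** The planner does not know who has lied. Near a point where the optimal location changes, a constant fraction of the agents may each be able to move the facility, and each may need a different trade to deter her. We show that a deterministic planner cannot avoid this difficulty, while a randomized planner can.

### 1.1 Our approaches and results

A mechanism with *budget* $k$ selects at most $k$ agents and permutes their houses. These assignments are final, and the other agents run TTC with a fixed rule for ties. Budgets $0$ and $n$ give Zhang's two models. As in the formal definitions of those models, a lie is evaluated with the other agents reporting truthfully.

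- **Deterministic mechanisms.** For $0\le k\le n-11$, the best ratio is $1+\Theta(1-k/n)$ (Theorem 1). The ratio approaches 1 only if the planner may handle almost everyone.
- **Randomized mechanisms.** For $n\ge10$ and $1\le k\le n/2$, the best ratio under truthfulness in expectation is $1+\Theta(1/k)$ (Theorems 3 and 4). The same holds under universal truthfulness if the budget need only hold in expectation (Theorem 2).
- **Exact optimality.** An optimal mechanism that is truthful in expectation needs expected budget at least $n-4$ (Theorem 4).

Our mechanisms only execute trades that TTC prescribes for the declared preferences. When everyone is truthful, each agent receives exactly the house that free trade would have given her at the chosen location. Our lower bounds allow arbitrary reassignments.

The main tool is that executing these trades never helps a liar, and executing her own trade cancels her gain from the market. To use this with few trades, we construct lotteries over locations that are nearly optimal, monotone in the reports, and insensitive to any single report. Their error does not depend on the number of candidate locations.

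### 1.2 Related Work

Procaccia and Tennenholtz [2009] initiated approximate mechanism design without money. Facility location with both kinds of agents was studied by Feigenbaum and Sethuraman [2014] and by Zou and Li [2015], without exchanges. Babaioff et al. [2023] study auctions followed by resale, with payments. The closest work is Zhang [2016], which treats only the two extreme budgets and gives no quantitative lower bound.

Occasionally holding agents to their declarations is the idea of *imposition*, due to Nissim, Smorodinsky and Tennenholtz [2012] and applied to facility location also by Fotakis and Tzamos [2010]. Nissim et al. combine it with the exponential mechanism of McSherry and Talwar [2007], whose incentive properties were further studied by Huang and Kannan [2012]. Imposition there relies on a gap between the values of right and wrong reactions. We have no uniform gap, since houses can be arbitrarily close. Moreover, binding one agent changes the market faced by the others.

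Fotakis, Tzamos and Zampetakis [2015] study a related trade-off with an oracle that detects lies. With $m$ outcomes, they obtain near-optimal welfare from $O(\ln m/\varepsilon)$ verifications, and they prove that $\Omega(\log m)$ are necessary. Like them, we balance an agent's influence against her chance of being selected. Our planner cannot detect lies, and our tight bound has no logarithm.

## 2 Partially Central Exchanges

### 2.1 Model

We scale the segment to $[0,1]$. Agent $i$ owns a house at a public location $x_i$ and has a private preference $t_i\in\{L,H\}$. If she ends up at $z$ and the facility is at $y$, her utility is $1-|z-y|$ when $t_i=L$ (like) and $|z-y|$ when $t_i=H$ (dislike). Social welfare is the sum of the utilities.

Given $y$, we *rank* the houses by increasing distance from $y$, breaking ties by index. In TTC, agents of type $L$ follow this ranking and agents of type $H$ follow its reverse. An agent's rank is that of her own house.

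A deterministic mechanism maps $\mathbf x$ and the declared preferences to a location $y$, a set $S$ of agents, and a permutation of their houses. The agents outside $S$ then run TTC among themselves with their true preferences. For an integer $0\le k\le n$, a mechanism has *budget* $k$ if $|S|\le k$ always. A randomized mechanism has *expected budget* $k$ if $\mathbb E|S|\le k$ on every input.

A deterministic mechanism is *truthful* if, for all $\mathbf x$ and $\mathbf t$, no agent increases her final utility by being the only one to misreport. A randomized mechanism is *truthful in expectation* if the same holds for expected utility. It is *universally truthful* if it is a distribution over deterministic truthful mechanisms.

The *count* of a profile is its number of $L$ agents. Let $d_1(y)\le\dots\le d_n(y)$ be the distances from $y$ to the houses. At count $c$, the best assignment for location $y$ gives the first $c$ houses to the $L$ agents. Its welfare is

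$$W_c(y)=\sum_{j\le c}(1-d_j(y))+\sum_{j>c}d_j(y).$$

We write $\mathrm{OPT}_c=\max_y W_c(y)$ and $R_c(y)=\mathrm{OPT}_c-W_c(y)$. We also write

$$g_c(y)=W_{c+1}(y)-W_c(y)=1-2d_{c+1}(y)\in[-1,1].$$

The *approximation ratio* of a mechanism is the supremum, over instances with $n$ agents, of $\mathrm{OPT}_c$ divided by its expected welfare. Its *loss* $\Lambda$ is the supremum of their difference.

It suffices to study loss. The average distance to the houses is at most $1/2$ at $y=1/2$ and at least $1/2$ at some endpoint, so it equals $1/2$ at some point $\bar y$. Averaging over all assignments gives $W_c(\bar y)\ge n/2$ for every $c$. Hence $n/2\le \mathrm{OPT}_c\le n$.

A mechanism with loss $\Lambda$ therefore has ratio at least $1+\Lambda/n$. If $\Lambda\le n/4$, its ratio is at most $1+4\Lambda/n$. If $\Lambda>n/4$, we can replace it by the mechanism that always outputs $\bar y$ and $S=\emptyset$, whose ratio is at most 2 by Lemma 1 below. So in each class of mechanisms that we consider, the best ratio is $1+\Theta(\Lambda^*/n)$, where $\Lambda^*$ is the best loss.

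### 2.2 Executing Trading Cycles

Fix $y$. In a market with count $c$, call the first $c$ houses and their owners *inner*, and the others *outer*. There are equally many inner $H$ agents and outer $L$ agents. TTC turns out to act like the partition step of Quicksort [Hoare, 1962].

**Lemma 1.** *In any market, the following hold.*

1. *TTC swaps the $j$-th inner $H$ agent from the front with the $j$-th outer $L$ agent from the end, for every $j$. All other agents keep their houses.*
2. *Deleting any of these pairs and singletons preserves the status (inner or outer) and the TTC assignment of each remaining agent.*
3. *Suppose an $H$ agent is preceded by exactly $h$ agents of type $H$. She receives the house of the $(h+1)$-th $L$ agent from the end if that agent exists and is ranked after her. Otherwise she keeps her house.*

*Proof.* Consider deleting an inner $L$ agent, an outer $H$ agent, or an inner $H$ agent together with an outer $L$ agent. Each deletion removes as many inner houses as $L$ agents, so it preserves every status.

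If the first agent has type $L$, she is inner and points to herself. If the last has type $H$, she is outer and points to herself. Otherwise the first is an inner $H$ agent, the last is an outer $L$ agent, and they point to each other. Induction gives (1). Deleting whole pairs preserves the order of the other pairs, which gives (2).

For an inner agent, (3) restates (1). If the agent is outer, there are at most $h$ inner $H$ agents and hence at most $h$ outer $L$ agents. The $(h+1)$-th $L$ agent from the end, if there is one, is then inner and precedes her. ∎

We call the pairs and singletons of the full market the *cycles* of $(\mathbf t,y)$. A mechanism *executes* a cycle by placing its members in $S$ with their TTC assignments. By Lemma 1, executing cycles of the true profile leaves the final assignment unchanged, and the welfare is $W_c(y)$.

Now fix a true profile $\mathbf t$ and an agent $i$, and let $c$ be the number of *other* agents of type $L$. Let $\mathbf t'$ be the profile in which $i$ lies. Let $U(y)$ be her utility when all agents run TTC with preferences $\mathbf t$. Let $\beta(y)$ be her utility for the house of rank $c+1$, that is,

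$$\beta(y)=\begin{cases}(1+g_c(y))/2&\text{if }t_i=L,\\ (1-g_c(y))/2&\text{if }t_i=H.\end{cases}\tag{1}$$

Lemma 1 gives $U(y)\ge\beta(y)$.

**Lemma 2.** *If a mechanism executes any set of cycles of $(\mathbf t',y)$, the true utility of $i$ is at most $U(y)$. If the set contains her own cycle, or contains all the pairs, her utility is at most $\beta(y)$.*

*Proof.* Reversing the ranking interchanges the two types, so assume $t_i=H$ and $t'_i=L$.

If her cycle is executed, she receives a house of rank at most $c+1$, so her utility is at most $\beta(y)$. If all pairs are executed, every house at distance greater than $d_{c+1}(y)$ is held by another $H$ agent. These agents never accept a closer house, so none of these houses becomes available to $i$. This proves the second claim.

For the first claim, we may assume that $i$ belongs to the remaining market $N'$. If she keeps her house there, she obtains at most $U(y)$, because TTC makes nobody worse off. So suppose she trades. Then she is inner in $N'$ under $\mathbf t$, and hence also under $\mathbf t'$, which has one more $L$ agent. By Lemma 1(2), she is inner in the full market under $\mathbf t'$.

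Let $h$ be the number of $H$ agents preceding $i$ in the full market. Under $\mathbf t'$ they are all inner, so they are paired with the last $h$ agents who declare $L$. These partners are outer, so none of them is $i$, and they are the last $h$ true $L$ agents.

Suppose $h'$ of these $h$ pairs remain in $N'$. Then exactly $h'$ agents of type $H$ precede $i$ in $N'$, and their partners are the last $h'$ true $L$ agents of $N'$. By Lemma 1(3), $i$ receives the house of an $L$ agent $j$ who is ranked after her and is not one of these partners. So $j$ is not among the last $h$ agents of type $L$ in the full market. The $(h+1)$-th from the end therefore exists and is ranked no earlier than $j$. By Lemma 1(3), that agent's house is the one that determines $U(y)$. ∎

### 2.3 Monotone Locations

Our mechanisms choose the location from a lottery $P_c$ that depends only on $\mathbf x$ and the declared count $c$. We call $P_0,\dots,P_n$ *monotone* if

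$$\mathbb E_{P_{c+1}}[g_c]\ge\mathbb E_{P_c}[g_c]\qquad(0\le c<n).\tag{2}$$

By (1), this says that telling the truth maximizes the expectation of $\beta$.

For deterministic locations $y_0,\dots,y_n$, condition (2) holds at $c$ whenever $y_c$ and $y_{c+1}$ maximize $W_c+\varphi$ and $W_{c+1}+\varphi$, respectively, over a common set and for a common function $\varphi$. This follows by adding the two optimality inequalities.

**Mechanism $\mathcal{CLEAR}(y_0,\dots,y_n)$.** *At declared count $c$, build the facility at $y_c$. If $y_c$ differs from an adjacent term of the sequence, execute all the pairs of the declared profile. Otherwise let $S=\emptyset$.*

**Lemma 3.** *For a monotone sequence, $\mathcal{CLEAR}$ is truthful. At count $c$ it has welfare $W_c(y_c)$ and $|S|\le n-|2c-n|$.*

*Proof.* Let $y$ and $y'$ be the locations when an agent tells the truth and when she lies. The truth gives her $U(y)$. If $y'=y$, Lemma 2 shows that the lie gives no more. If $y'\ne y$, all pairs are executed, and the lie gives at most $\beta(y')\le\beta(y)\le U(y)$. The welfare follows from Lemma 1. Each pair contains one agent of each type, so $|S|\le2\min\{c,n-c\}$. ∎

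This proof remains valid if the agents in $S$ may join the subsequent TTC. So $\mathcal{CLEAR}$ does not need its assignments to be final.

## 3 Deterministic Mechanisms

**Theorem 1.** *For $0\le k\le n-11$, the best loss $\Lambda^*$ of a deterministic truthful mechanism with budget $k$ satisfies*

$$\frac1{36}\left\lfloor\frac{n-k-2}{9}\right\rfloor\le\Lambda^*\le n-k+2.$$

*Hence the best approximation ratio is $1+\Theta(1-k/n)$.*

### 3.1 Upper Bound

Executing all pairs is most expensive when the count is near $n/2$, so we hold the facility still at those counts.

Let $y^*$ maximize $W_{\lfloor n/2\rfloor}$, and let $B=n-k+2$. Let $y_c$ maximize $W_c(y)+B\cdot\mathbf 1[y=y^*]$, with ties resolved in favor of $y^*$. The sequence is monotone and $R_c(y_c)\le B$. So $\mathcal{CLEAR}$ is truthful and has loss at most $B$.

Since $|g_c|\le1$, we have $R_c(y^*)\le2|c-\lfloor n/2\rfloor|$. If $S\neq\emptyset$ at count $c$, then $y_{c'}\ne y^*$ for some $c'$ with $|c'-c|\le1$. This forces $2|c'-\lfloor n/2\rfloor|>B$, so $|2c-n|>B-3=n-k-1$. Lemma 3 gives $|S|\le k$.

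### 3.2 Instances with Three Sites

All our lower bounds place $a$ houses at a point $u$, $b$ houses at a point $v$, and $m$ houses at $1$, where $0<u<1/2<v<1$ and $a+b+m=n$. Let $G$ be the set of agents whose own houses are at $1$. Define

$$\gamma(x,y)=(1-y)x+y(1-x)-|x-y|=2\min\{x,y\}\,(1-\max\{x,y\})\ge0.$$

**Lemma 4.** *Suppose $m\le c\le a\le n/2$, and let*

$$D_c=(a-c)(2u-1)+(n-a-c)(2v-1).$$

*Then $R_c(y)$ is at least each of*

$$yD_c,\qquad -(1-y)D_c,\qquad (n-2c)\min\{\gamma(u,y),\gamma(v,y)\}.$$

*Proof.* With the locations sorted increasingly, the definition of $W_c$ gives $W_c(0)-W_c(1)=\sum_{c<j\le n-c}(2x_j-1)=D_c$.

Take an assignment attaining $W_c(y)$. Match each house held by an $L$ agent with a distinct house held by an $H$ agent. Since $m\le c\le n-c$, we can do this so that all houses at $1$ are matched. The set $X$ of $n-2c$ unmatched houses then lies at $u$ and $v$.

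Two matched houses at $p$ and $q$ contribute at most $1+|p-q|$. With the facility at either endpoint, they contribute exactly this amount if the $L$ agent takes the closer one. Let $K$ be the sum of these amounts. Then

$$W_c(y)\le K+\sum_{x\in X}|x-y|,\qquad W_c(0)\ge K+\sum_{x\in X}x,\qquad W_c(1)\ge K+\sum_{x\in X}(1-x).$$

Hence $W_c(y)\le(1-y)W_c(0)+yW_c(1)-\sum_{x\in X}\gamma(x,y)$. All three bounds follow from $\mathrm{OPT}_c\ge\max\{W_c(0),W_c(1)\}$. ∎

For $u=1/6$ and $v=2/3$, the formula becomes

$$D_c=(c-c^*)/3,\qquad\text{where }c^*=3a-n.\tag{3}$$

Call an agent of $G$ *displaced* if she is in $S$ and is assigned a house at $u$ or $v$. Each displaced agent is balanced by an agent of $S\setminus G$ who moves to $1$. So at most $|S|/2$ agents are displaced. An $L$ agent of $G$ who is not displaced ends within distance $1-y$ of the facility, whatever she declared.

### 3.3 Lower Bound

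Let $\Delta=\lfloor(n-k-2)/9\rfloor\ge1$, and choose $p\in\{\Delta,\Delta+1\}$ with the parity of $n$. Set

$$u=\tfrac16,\qquad v=\tfrac23,\qquad a=\tfrac{n-p}2,\qquad m=a-p-\Delta,\qquad b=2p+\Delta.$$

Then $c^*=a-p$, and Lemma 4 applies to every count from $c^*-\Delta=m$ to $c^*+\Delta$. Also,

$$m-2\Delta+1=\frac{n-3p-6\Delta+2}{2}\ge\frac{n-9\Delta-1}{2}>\frac k2.\tag{4}$$

Suppose a deterministic truthful mechanism with budget $k$ has loss $\Lambda<\Delta/36$. Start with $m$ agents of type $L$ at $u$, and all other agents of type $H$. Here $D_c=-\Delta/3$, so Lemma 4 forces $y>11/12$. We now change $2\Delta$ agents of $G$ to type $L$, one at a time, while maintaining $y>11/12$.

By (4), before each change some $H$ agent of $G$ is not displaced. Change her type, and let $y'$ be the new location. By still declaring $H$, she would end at distance less than $1/12$. Truthfulness therefore implies that $y'$ is at distance less than $1/12$ from some house. So $y'>11/12$ or $y'\in(1/12,3/4)$.

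In the latter case, both $\gamma(u,y')$ and $\gamma(v,y')$ are at least $1/24$. As $n-2c\ge p\ge\Delta$, Lemma 4 gives a loss of at least $\Delta/24$, which is impossible. Hence $y'>11/12$.

After the last change, $D_c=\Delta/3$, and the loss exceeds $11\Delta/36$. This contradiction completes the proof of Theorem 1. ∎

## 4 Randomized Mechanisms

Both mechanisms in this section use a list of candidate locations computed from $\mathbf x$ and a tolerance $B>0$.

Let $c_0=0$, and let $z_0$ maximize $W_0$. Given $c_{j-1}$ and $z_{j-1}$, let $c_j$ be the least count $c>c_{j-1}$ with $R_c(z_{j-1})\ge B$, and let $z_j$ maximize $W_{c_j}$. The list ends at an index $J$ when there is no such count. Thus $R_c(z_{j-1})<B$ for $c_{j-1}\le c<c_j$, and $R_c(z_J)<B$ for $c\ge c_J$.

### 4.1 A Universally Truthful Mechanism

A random offset makes a change of location unlikely at any given count, as in the lazy online algorithms of Kalai and Vempala [2005].

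**Mechanism $\mathcal{LAZY}$.** *Let $B=4n/k$, and draw $\theta$ uniformly from $(0,B)$. For $c_{j-1}\le c\le c_j$, let $y_c=z_j$ if $W_c(z_j)-W_c(z_{j-1})\ge\theta$, and $y_c=z_{j-1}$ otherwise. For $c\ge c_J$, let $y_c=z_J$. Run $\mathcal{CLEAR}(y_0,\dots,y_n)$.*

**Theorem 2.** *For $k\ge1$, Mechanism $\mathcal{LAZY}$ is universally truthful, has expected budget $k$, and has loss at most $4n/k$ for every $\theta$.*

*Proof.* The difference $W_c(z_j)-W_c(z_{j-1})$ is at most $0$ at $c_{j-1}$ and at least $B$ at $c_j$. So the definitions agree at shared endpoints. Within each interval, $y_c$ maximizes $W_c(y)-\theta\cdot\mathbf 1[y=z_j]$ over $\{z_{j-1},z_j\}$. The sequence is therefore monotone, and Lemma 3 gives truthfulness for every $\theta$.

For $c_{j-1}\le c<c_j$, we have $R_c(y_c)\le R_c(z_{j-1})<B$. The bound $R_c(y_c)<B$ also holds for $c\ge c_J$.

Finally, $y_c\ne y_{c+1}$ requires $\theta$ to lie between two consecutive values of the difference. These are at most 2 apart. So at any count, $S\ne\emptyset$ with probability at most $4/B=k/n$. ∎

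### 4.2 A Mechanism That Never Exceeds Its Budget

Mechanism $\mathcal{LAZY}$ occasionally handles a large part of the market. To respect the budget on every run, we need lotteries that change slowly in a multiplicative sense.

**Lemma 5.** *For every $\mathbf x$ and $\delta>0$, there are monotone lotteries $P_0,\dots,P_n$ on a finite set of locations such that*

$$e^{-\delta}P_c(y)\le P_{c+1}(y)\le e^{\delta}P_c(y)\quad\text{for all }y\text{ and }c<n,$$

*and $\mathbb E_{P_c}[R_c]\le53/\delta$ for all $c$.*

We prove the lemma in Section 4.3. First we show how it is used.

**Mechanism $\mathcal{SAMPLE}$.** *Let $\delta=\lfloor k/2\rfloor/n$. At declared count $c$, draw $y$ from the lottery $P_c$ of Lemma 5. Independently, draw a uniformly random set of $\lfloor k/2\rfloor$ agents. Execute their cycles in the declared profile.*

**Theorem 3.** *For $2\le k\le n$, Mechanism $\mathcal{SAMPLE}$ is truthful in expectation, has budget $k$, and has loss at most $53n/\lfloor k/2\rfloor$.*

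*Proof.* Each cycle has at most two members, so $|S|\le k$. The loss bound follows from Lemmas 1 and 5.

Fix an agent, and let $P$ and $Q$ be the lotteries when she tells the truth and when she lies. The truth gives her $\mathbb E_P[U]$. If she lies, then for each $y$ her cycle is executed with probability at least $\delta$. By Lemma 2, her expected utility is at most

$$\mathbb E_Q[\beta]+(1-\delta)\,\mathbb E_Q[U-\beta].$$

Monotonicity gives $\mathbb E_Q[\beta]\le\mathbb E_P[\beta]$. Moreover, $U-\beta\ge0$ and $(1-\delta)Q\le e^{-\delta}Q\le P$. So the second term is at most $\mathbb E_P[U-\beta]$, and the sum is at most $\mathbb E_P[U]$. ∎

### 4.3 Constructing the Lotteries

The exponential mechanism gives a location probability proportional to $e^{-\epsilon R_c(y)}$. Its usual error bound contains the logarithm of the number of candidates, which would give loss $O(n\log k/k)$.

We remove the logarithm by adding prior weights that decay geometrically away from the current candidate. The prior must then move with the count without breaking monotonicity. We achieve this by splitting the candidates into two groups and letting the prior move only with their relative weight. The resulting form resembles a nested logit model [McFadden, 1978].

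*Proof of Lemma 5.* Let $\epsilon=\delta/12$, and build the candidates with $B=(\ln8)/\epsilon$. We define lotteries on the indices $\ell\in\{0,\dots,J\}$, where $\ell$ stands for $z_\ell$. Merging indices with the same location preserves all the required properties.

Put $w_c(\ell)=e^{-\epsilon R_c(z_\ell)}\in(0,1]$. For $c_{j-1}\le c\le c_j$, define

$$Z^-=\sum_{\ell<j}8^{-(j-1-\ell)}w_c(\ell),\qquad Z^+=\sum_{\ell\ge j}8^{-(\ell-j)}w_c(\ell),$$

$$\rho=Z^+/Z^-,\qquad \lambda=\operatorname{median}\{1/8,\ (\rho/2)^4,\ 8\}.$$

Let $P_c(\ell)$ be proportional to $\pi_c(\ell)w_c(\ell)$, where

$$\pi_c(\ell)=\begin{cases}8^{-(j-1-\ell)}&\text{if }\ell<j,\\ \lambda\,8^{-(\ell-j)}&\text{if }\ell\ge j.\end{cases}$$

For $c\ge c_J$, use $\pi_c(\ell)=8^{-(J-\ell)}$.

**Consistency.** At $c=c_{j-1}$ we have $w_c(j-1)=1$. So $Z^-\ge1$ and $Z^+\le8/7$. As $(4/7)^4<1/8$, we get $\lambda=1/8$ and $\pi_c(\ell)=8^{-|\ell-(j-1)|}$.

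At $c=c_j$ we have $w_c(j)=1$ and $w_c(j-1)\le1/8$. So $Z^+\ge1$ and $Z^-\le1/8+1/7=15/56$. As $(28/15)^4>8$, we get $\lambda=8$ and $\pi_c(\ell)=8\cdot8^{-|\ell-j|}$. The two definitions of $P_c$ therefore agree at each shared endpoint.

**Monotonicity.** Suppose $c$ and $c+1$ lie in $[c_{j-1},c_j]$. For $s\in[0,1]$, replace $w_c(\ell)$ by $w_c(\ell)e^{\epsilon s g_c(z_\ell)}$ throughout the definition, and call the resulting lottery $P^s$. Multiplying all the weights $w$ by a common factor changes neither $\rho$ nor the lottery. Hence $P^0=P_c$ and $P^1=P_{c+1}$.

The group $\{\ell\ge j\}$ has probability $q=\lambda\rho/(1+\lambda\rho)$. Let $\mu_+$ and $\mu_-$ be the conditional means of $g_c(z_\ell)$ in this group and its complement. All these quantities are Lipschitz in $s$, so we may differentiate almost everywhere and then integrate.

Each of $\mu_+'$ and $\mu_-'$ equals $\epsilon$ times a conditional variance, so both are nonnegative. Also,

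$$(\ln\rho)'=\epsilon(\mu_+-\mu_-).$$

Since $q$ is increasing in $\rho$, we have $q'(\mu_+-\mu_-)\ge0$. Therefore

$$\frac{d}{ds}\mathbb E_{P^s}[g_c]=q\mu_+'+(1-q)\mu_-'+q'(\mu_+-\mu_-)\ge0,$$

which gives (2).

**Stability.** Within a group, the logarithm of the conditional probability of $\ell$ has derivative $\epsilon(g_c(z_\ell)-\mu_\pm)$. Its absolute value is at most $2\epsilon$.

The log-odds $\ln(\lambda\rho)$ is a continuous piecewise linear function of $\ln\rho$ with slopes 1 and 5. Its derivative in $s$ thus has absolute value at most $10\epsilon$, and the same bound holds for $\ln q$ and $\ln(1-q)$. Together these give $|\ln P_{c+1}(\ell)-\ln P_c(\ell)|\le12\epsilon=\delta$.

For $c\ge c_J$, the proofs of monotonicity and stability apply with a single group.

**Approximation.** By Jensen's inequality,

$$\epsilon\,\mathbb E_{P_c}[R_c]=\mathbb E_{P_c}\!\left[\ln\frac1{w_c}\right]\le\ln\mathbb E_{P_c}\!\left[\frac1{w_c}\right]=\ln\frac{\sum_\ell\pi_c(\ell)}{\sum_\ell\pi_c(\ell)w_c(\ell)}.$$

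The numerator is at most $(1+8)\cdot8/7=72/7$. The denominator exceeds $1/8$, by the term $\ell=j-1$ when $c_{j-1}\le c<c_j$ and by the term $\ell=J$ when $c\ge c_J$. Hence $\mathbb E_{P_c}[R_c]\le12\ln(576/7)/\delta<53/\delta$. ∎

### 4.4 Lower Bounds

**Theorem 4.** *Let a mechanism be truthful in expectation, with expected budget $k$ and loss $\Lambda$.*

1. *If $1\le k\le n/2000$, then $\Lambda\ge\frac1{72}\lfloor n/(2000k)\rfloor$.*
2. *If $0\le k<n-4$, then $\Lambda\ge\frac1{128}\left(1-\frac{k}{n-4}\right)^2$.*

*In particular, $\Lambda=\Omega(n/k)$ for $n\ge10$ and $1\le k\le n/2$, and $\Lambda=0$ requires $k\ge n-4$.*

*Proof of (1).* We show that the expected distance from the facility to the nearest house can grow only slowly with the count, whereas a small loss requires it to grow quickly.

Take $u=1/6$, $v=2/3$, $a=\lceil2n/5\rceil$, $m=4\lfloor n/40\rfloor$ and $b=n-a-m$. Since $n\ge2000$,

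$$0.06n\le m\le0.1n,\qquad a,b\ge0.4n,\qquad 0.2n\le c^*\le0.2n+3.$$

Fix $c^*-m/2$ agents at $v$. For $A\subseteq G$, let *profile $A$* give type $L$ to these agents and to $A$, and type $H$ to everyone else. Its count $c=c^*-m/2+|A|$ satisfies

$$m\le c\le\min\{a,b\}-m.\tag{5}$$

Let $f(y)$ be the distance from $y$ to $\{u,v,1\}$. Let $\Phi(A)$ be the expectation of $f(y)$ when profile $A$ is declared.

Suppose the true profile is $A\cup\{i\}$, where $i\in G\setminus A$. If $i$ is truthful, her expected distance is at least $\Phi(A\cup\{i\})$. If she lies, we claim that her distance is exactly $f(y)$ whenever $i\notin S$ and $|S|\le m$.

The claim is clear if $1$ is a site nearest to $y$. Otherwise, by (5), a nearest site has at least as many houses in the remaining market as there are $L$ agents. Every $L$ agent in that market then receives a house at distance $f(y)$.

Distances are at most 1, and $\Pr[|S|>m]\le k/m$. So truthfulness implies

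$$\Phi(A\cup\{i\})\le\Phi(A)+\Pr_A[i\in S]+k/m.$$

Let $\Phi_j$ be the average of $\Phi(A)$ over sets of size $j$. Average the inequality over these sets and over $i\in G\setminus A$. Since $\sum_i\Pr_A[i\in S]\le k$, we obtain

$$\Phi_{j+1}-\Phi_j\le\frac{k}{m-j}+\frac km\le\frac{5k}{m}\qquad(j\le3m/4).$$

Let $\Delta=\lfloor m/(120k)\rfloor$, so that $1\le\lfloor n/(2000k)\rfloor\le\Delta\le m/4$. Summing over $2\Delta$ steps gives

$$\Phi_{m/2+\Delta}-\Phi_{m/2-\Delta}\le1/12.$$

When $|A|=m/2-\Delta$, Lemma 4 and (3) give $\mathbb E[1-y]\le3\Lambda/\Delta$. When $|A|=m/2+\Delta$, they give $\mathbb E[y]\le3\Lambda/\Delta$. Since $1/6-y\le f(y)\le1-y$,

$$\Phi_{m/2+\Delta}-\Phi_{m/2-\Delta}\ge1/6-6\Lambda/\Delta.$$

The last two displays imply $\Lambda\ge\Delta/72$.

*Proof of (2).* Let $m=\lfloor(n-3)/2\rfloor$, $a=m+1$ and $b=n-2m-1\in\{2,3\}$. Put

$$\sigma=1-\frac{k}{2m}\ge1-\frac{k}{n-4}>0,\qquad \eta=\frac{\sigma}{32},\qquad u=\frac12-4\eta,\qquad v=\frac12+\eta.$$

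Then $D_m=(2b-8)\eta\le-2\eta$ and $D_{m+1}=2(b-1)\eta\ge2\eta$.

Let $m$ agents at $u$ have type $L$, and let all others have type $H$. By Lemma 4, $\mathbb E[1-y]\le\Lambda/(2\eta)$. At most $k/2$ agents are displaced in expectation, so some $i\in G$ is displaced with probability at most $1-\sigma$.

Now change the true type of $i$ to $L$. By declaring $H$, she obtains expected distance at most

$$\frac{\Lambda}{2\eta}+(1-u)(1-\sigma).$$

If she declares $L$, Lemma 4 gives $\mathbb E[y]\le\Lambda/(2\eta)$. No house lies to the left of $u$, so her expected distance is then at least $u-\Lambda/(2\eta)$. Truthfulness yields

$$\frac\Lambda\eta\ge u-(1-u)(1-\sigma)=(1-u)\sigma-8\eta\ge\frac\sigma4.$$

Hence $\Lambda\ge\sigma^2/128$.

Finally, if $n\ge10$ and $n/2000<k\le n/2$, then $1-k/(n-4)\ge1/6$ and $n/k<2000$. So (2) gives $\Lambda=\Omega(n/k)$ in the range not covered by (1). ∎

Theorems 2–4 give the ratio $1+\Theta(1/k)$ stated in the introduction. For $k=1$, which Theorem 3 does not cover, any fixed location has loss $O(n)$. Since budget 0 is a special case of budget 1, they also show that under individual exchanges the ratio of every mechanism that is truthful in expectation stays bounded away from 1 as $n$ grows.

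## 5 Conclusion

We determined, up to constant factors in the loss, how welfare depends on the planner's control over exchanges. With budget $k$, the best loss is $\Theta(n-k)$ for deterministic mechanisms when $k\le n-11$. It is $\Theta(n/k)$ under truthfulness in expectation when $n\ge10$ and $1\le k\le n/2$. We did not optimize the constants.

The proofs extend in two directions. The upper bounds on loss never use the line, so they hold in every compact metric space of diameter at most 1. The lower bounds use only that the exchange procedure makes nobody worse off and leaves no mutually beneficial swap.

We leave open whether loss $O(n/k)$ is possible with a budget that holds on every run if we also require universal truthfulness, or if the selected agents may trade again. It would also be interesting to determine the trade-off when honesty must remain optimal even if other agents lie.
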